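# The Limiting Capacity of the Binary-Symmetric Parallel-Relay Network with Many Weak Relays Above an SNR Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the binary-symmetric parallel-relay network in the limit of many weak relays. The first-hop cross-over probabilities tend to $1/2$, while the total signal-to-noise ratio at the relays, $s$, and the part of it that survives forwarding, $\sigma$, tend to positive finite limits. The cut-set bound then tends to $J(s)$ and the rate of forwarding relays to $J(\sigma)$, where $J$ is the capacity of the binary-input Gaussian channel. We prove that the network capacity tends to $J(\sigma)$ whenever $\sigma$ exceeds a threshold that depends only on $\sigma/s$. The converse allows arbitrary codebooks and arbitrary relays that know the codebook. For identical relays with second-hop cross-over probability $p_d$, the threshold is finite for every $p_d<1/2$, is at most $5$ for $p_d\le0.05$, and tends to zero with $p_d$. Some threshold is necessary: for every $0<p_d<1/2$, forwarding is strictly suboptimal in this limit when $\sigma$ is small.

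## I. Introduction

In the binary-symmetric parallel-relay (BSPR) network, a source reaches a destination through $K$ relays, and every link is an independent binary symmetric channel. Ong, Johnson, and Kellett [1] asked which relaying schemes achieve its capacity, and when. They showed that decoding relays are optimal in small networks. They also showed that forwarding relays, which repeat the bits they receive, approach the capacity as $K\to\infty$ with the links held fixed.

The second result holds because the forwarding rate approaches one bit, which no scheme with a binary source input can exceed. It does not say whether better relays could reach a given rate below one bit with a smaller network. We address this question by letting each relay's observation weaken as $K$ grows. The capacity then stays bounded away from one bit, and a constant gap remains between the bounds in [1]. We close this gap above a signal-to-noise ratio (SNR) threshold, and find that the forwarding rate is the correct value.

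Parallel-relay networks go back to Schein and Gallager [2]. The closest earlier results are of three kinds.

(a) For large Gaussian networks with a multiple-access second hop, amplify-and-forward and its bursty variant are asymptotically or approximately optimal [3], [4]. The converses there are cut-set bounds, which are not tight in our limit.

(b) Sanderovich et al. [5] studied relays with finite-capacity links. Compress-and-forward is optimal when such relays are *oblivious* of the codebook and have conditionally independent observations [6]; see also the related source-coding theorem [7]. These converses use the independence of the transmitted symbols, which fails when the relays know the codebook.

(c) For unrestricted relays, the cut-set bound has been improved for one relay [8], [9] and for two parallel relays [10], most recently by Gündüz, Liu, and Liu [11]. The capacity is known for a two-relay class in which one relay observes the source without noise [12]. Merging identical relays into two groups cannot improve on the cut-set bound in our limit, because a group can report its sufficient statistic with $O(\log K)$ bits.

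We know of no earlier converse for unrestricted relays that meets the forwarding rate in this limit when the second hop is noisy.

### A. Main Results

We first show that weak relays, whatever they compute, convey essentially no more than a *linear* Gaussian channel acting on the whole codeword. The second hop constrains the matrix of this channel. We then show that, above a threshold, no joint choice of this matrix and a binary codebook beats the memoryless channel.

- Theorem 1 gives the reduction to a linear channel, for every BSPR network, with an error that vanishes in our limit.
- Theorems 2 and 3 give upper bounds for the linear channel and for the network, under any of three threshold conditions.
- Theorem 4 gives the limiting capacity under these conditions.
- Theorem 5 shows that forwarding is suboptimal at low SNR.
- Corollary 1 gives the asymptotic number of weak relays needed for a target rate above the threshold.

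## II. Channel Model and Notation

We use the model of [1], with bits written as $\pm1$. The source sends $U$. Relay $i$ receives $V_i$ through a channel with cross-over probability $p_{s,i}\le1/2$. Its transmission reaches the destination as $Y_i$ through a channel with cross-over probability $p_{i,d}\le1/2$. All channels are independent and memoryless, and there is no feedback. A relay may transmit any function of its past observations. The capacity $C$ is defined with vanishing average error probability. The network is *symmetrical* if $p_{s,i}=p_s$ and $p_{i,d}=p_d$ for all $i$.

Define
$$\rho_i=1-2p_{s,i},\qquad \theta_i=1-2p_{i,d},\qquad \rho_{\max}=\max_i\rho_i,$$
$$s=\sum_{i=1}^K\rho_i^2,\qquad \sigma=\sum_{i=1}^K\rho_i^2\theta_i^2,\qquad t=\frac{\sigma}{s}.$$
We assume $\sigma>0$. In the symmetrical case, $t=(1-2p_d)^2$.

**Definition 1.** A sequence of BSPR networks has the *weak-relay limit* $(s,t)$ if $\rho_{\max}\to0$ and its parameters converge to $s\in(0,\infty)$ and $t\in(0,1]$. We then write $\sigma=st$.

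Logarithms are natural, and rates are in nats unless stated otherwise. Constants in $O(\cdot)$ are absolute. The letters $N$, $N'$, and $Z$ denote standard Gaussian scalars or vectors. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2=(\mathbb E|\cdot|^2)^{1/2}$. The indices $j,k$ run over time.

Let $J(g)=I(U;\sqrt g\,U+N)$ for a uniform sign $U$. By the I-MMSE relation [13], $J'(g)=m(g)/2$, where
$$m(g)=1-\mathbb E\tanh(g+\sqrt gN)=\mathbb E\operatorname{sech}^2(g+\sqrt gN)=e^{-g/2}\,\mathbb E\operatorname{sech}(\sqrt gN).$$
The last expectation decreases in $g$, and its product with $\sqrt g$ increases. Hence
$$e^{(g'-g)/2}\le \frac{m(g)}{m(g')}\le e^{(g'-g)/2}\sqrt{g'/g},\qquad 0<g\le g'. \tag{1}$$
In particular, $J$ is concave.

A sign with mean $x$ has entropy $\log2-\psi(x^2)$, where
$$\psi(y)=\sum_{l\ge1}\frac{y^l}{2l(2l-1)},\qquad 0\le y\le1.$$
The link from relay $i$ therefore has capacity $\psi(\theta_i^2)$.

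## III. A Linear Model for Arbitrary Relays

Let $B$ be an $n\times n$ symmetric matrix with $0\preceq B\preceq I$, and let $\pi$ be an ordering of $\{1,\dots,n\}$. Define
$$x_j^\pi(B)=1-\min_v\,(e_j+v)^{\mathsf T}(I-B)(e_j+v)\in[0,1], \tag{2}$$
where $e_j$ is the $j$th unit vector and $v$ is supported on the predecessors of $j$. Thus $1-x_j^\pi$ is the error of linear prediction under the covariance $I-B$. Let
$$\mathcal B_n(t)=\Big\{B:\ \sum_j\psi(x_j^\pi(B))\le n\psi(t)\ \text{ for all }\pi\Big\},$$
$$\mathcal B'_n(t)=\Big\{B:\ \sum_jx_j^\pi(B)\le nt\ \text{ for all }\pi\Big\}.$$
Each $x_j^\pi$ is convex in $B$, and $\psi$ is convex and increasing. So both sets are convex, and $\mathcal B_n(t)\subseteq\mathcal B'_n(t)$.

**Theorem 1.** *Consider any BSPR network, and put $\kappa=\rho_{\max}^{2/5}$. Then*
$$C\le\sup\frac1n I(U;G^{1/2}U+N)+O\big((1+s)\kappa\big),$$
*where the supremum is over all $n$, all distributions of $U$ on $\{\pm1\}^n$, and all $G=\sum_i\rho_i^2B_i$ with $B_i\in\mathcal B_n(\min\{1,\theta_i^2+3\kappa\})$.*

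*Proof:* See Appendix A. ∎

**Remark 1.** Forwarding corresponds to $B_i=\theta_i^2I$, and so to $G=\sigma I$. Other matrices describe relays that favor some directions, for example by adding up repeated symbols.

## IV. Upper Bounds to Capacity

We use the following conditions on a pair $(s,t)$, with $\sigma=st$:

- **(A)** $\sigma\ge5$ and $t\ge4/5$.
- **(B)** $\sigma t\ge60\log(60/t)$.
- **(C)** $t\ge t_1(\sigma)$, where $t_1$ is the function in Theorem 2.

Each condition remains true when $s$ or $t$ is increased.

**Theorem 2.** *There is a non-increasing function $t_1:(0,\infty)\to(0,1)$ with the following property. Suppose that $B\in\mathcal B'_n(t)$ and (A) or (B) holds, or that $B\in\mathcal B_n(t)$ and (C) holds. Then, for $G=sB$ and every distribution of $U$ on $\{\pm1\}^n$,*
$$I(U;G^{1/2}U+N)\le nJ(\sigma).$$

*Proof:* See Appendices B–E. ∎

**Theorem 3.** *Consider a BSPR network, and let $s'\ge s$ and $t\le t'\le1$. Suppose that $(s',t')$ satisfies (A) or (B), or that it satisfies (C) and the network is symmetrical. Then*
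$$C\le J(s't')+O\big((1+s')\rho_{\max}^{2/5}\big).$$

*Proof:* Put $t''=\min\{1,t'+3\kappa\}$. By the convexity of $x_j^\pi$, each $G$ in Theorem 1 equals $sB$ for some $B\in\mathcal B_n'(t'')$. In the symmetrical case, $B\in\mathcal B_n(t'')$. Replacing $sB$ by $s'B$ cannot decrease the mutual information. Theorem 2 now gives the bound $J(s't'')\le J(s't')+3\kappa s'/2$. ∎

## V. Lower Bounds to Capacity

### A. Coded Transmission with Forwarding Relays

Forwarding achieves every rate below $R_{\rm coded,f}=I(U;Y_1,\dots,Y_K)$, evaluated for one uniform input symbol [1].

**Lemma 1.** $R_{\rm coded,f}=J(\sigma)+O(\rho_{\max}\sigma)$.

*Proof:* Both $R_{\rm coded,f}$ and $J(\sigma)$ are at most $\sigma$, so we may assume $\rho_{\max}\le1/2$. Put $r_i=\rho_i\theta_i$ and $\phi(x)=\log2-\log(1+e^{-2x})$. Then
$$R_{\rm coded,f}=\mathbb E\Big[\phi\Big(\sum_iY_i\operatorname{artanh}r_i\Big)\Big|U=1\Big],\qquad J(\sigma)=\mathbb E\,\phi\Big(\sum_i(r_i^2+r_iN_i)\Big).$$
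The first two moments of corresponding summands differ by $O(r_i^4)$, and their third absolute moments are $O(r_i^3)$. The first three derivatives of $\phi$ are bounded. Replacing the summands one at a time therefore changes the expectation by $O(\sum_ir_i^3)$. ∎

### B. Repetition with Summing Relays

**Lemma 2.** *Consider the symmetrical network, and let $L$ be a positive integer with $\log(L+1)<L\psi(t)$. Then $C\ge J(Ls)/L-O(\rho_{\max}s)$.*

*Proof:* The source repeats each code symbol $L$ times. Each relay computes the sum of its $L$ observations, which takes $L+1$ values. It delivers these sums reliably in the next block, using a channel code. The destination then has a sufficient statistic for $KL$ independent observations of each symbol. Apply Lemma 1 with $KL$ relays and a noiseless second hop. ∎

## VI. Capacity vs. Number of Relays

### A. Optimality of Forwarding Relays

**General case: possibly different $p_{s,i}$ and $p_{i,d}$**

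**Theorem 4.** *Consider a sequence of BSPR networks with weak-relay limit $(s,t)$. Suppose that (A) or (B) holds, or that (C) holds and the networks are symmetrical. Then*
$$\lim C=\lim R_{\rm coded,f}=J(\sigma).$$

*Proof:* Lemma 1 gives the lower bound. For the upper bound, apply Theorem 3 with $s'$ and $t'$ each equal to the larger of the network's parameter and its limit. ∎

**Remark 2.** The cut-set bound in [1] is $\min\{I(U;V_1,\dots,V_K),\sum_i\psi(\theta_i^2)\}$. Its first term tends to $J(s)$ by Lemma 1. Its second term is at least $\sigma/(2\rho_{\max}^2)$, which diverges. So the capacity in Theorem 4 is strictly below the limiting cut-set bound whenever $t<1$. Any scheme in which some relay decodes the message has rate at most $\psi(\rho_{\max}^2)\to0$.

**Symmetrical case: $p_{s,i}=p_s$ and $p_{i,d}=p_d$**

For $p_d<1/2$, let $\sigma_0(p_d)$ be the infimum of the values of $\sigma$ for which (A), (B), or (C) holds with $t=(1-2p_d)^2$. By (B) it is finite. By (A) it is at most $5$ when $p_d\le0.05$. By (C) it tends to zero as $p_d\to0$.

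**Corollary 1.** *Fix $p_d<1/2$ and a rate $R$ with $J(\sigma_0(p_d))<R<\log2$. As $p_s\to1/2$, the least number of relays with which any scheme achieves $R$ is*
$$\frac{(1+o(1))\,J^{-1}(R)}{(1-2p_s)^2(1-2p_d)^2},$$
*and forwarding relays attain this number asymptotically.*

*Proof:* The capacity is non-decreasing in $K$. Apply Theorem 4 with $\sigma$ slightly above and slightly below $J^{-1}(R)$. ∎

### B. The Need for a Threshold

**Theorem 5.** *Consider symmetrical networks with fixed $0<p_d<1/2$ and weak-relay limit $(s,t)$. Let $L$ be as in Lemma 2. If $\sigma<2t(1-t)/L$, then $\liminf C>J(\sigma)$.*

*Proof:* Since $\tanh$ is odd and 1-Lipschitz, $m(g)\ge1-g$. Hence $J(Ls)/L\ge s/2-Ls^2/4>\sigma/2\ge J(\sigma)$. Apply Lemma 2. ∎

### C. Numerical Example

Take $p_d=0.05$ and $\sigma=5$. The limiting capacity is about $0.950$ bits, while the cut-set bound tends to about $0.974$ bits. For every target rate between $0.951$ bits and one bit, the required number of weak relays is asymptotically $1/0.81\approx1.23$ times the number suggested by the cut-set bound. For the same $p_d$, Theorem 5 with $L=3$ shows that forwarding is suboptimal when $\sigma\le0.1$.

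## VII. Reflection

A forwarding relay uses no code on its noisy link and no knowledge of the source codebook. In the weak-relay limit and above an SNR threshold, neither omission costs any rate. This holds at rates bounded away from one bit, where the cut-set bound is not tight. At low SNR the source and the relays do better by concentrating on fewer dimensions.

We have not located the exact threshold, and the constants in (A) and (B) are not optimized. The limiting capacity below the threshold remains open. For a fixed finite network, Theorem 3 and Lemma 1 determine the capacity only up to their error terms.

## Appendix A: Proof of Theorem 1

We replace the relays by linear Gaussian observations one at a time, in the manner of Lindeberg (cf. [14]). We also reveal a little side information to stabilize conditional means, an idea taken from the pinning argument of [15].

Since $C\le\log2$, we may assume that $\rho_{\max}$ is below a small absolute constant. We discard relays with $\rho_i=0$. Fix a code of length $n$, and let $U,V_i,Y_i$ denote whole blocks. Given $U$, the pairs $(V_i,Y_i)$ are independent, and
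$$I(V_i;Y_i|U=u)\le n\psi(\theta_i^2). \tag{3}$$
By Fano's inequality, it suffices to bound $I(U;Y_1,\dots,Y_K)/n$. Let $Q^0$ and $Q^1$ be two observations of the form $\kappa U+\sqrt\kappa N$, each with fresh noise.

Steps 1–4 concern one relay, and we drop its index. Write
$$V=\operatorname{sign}\tilde V,\qquad \tilde V=\beta U+Z,\qquad \Pr\{|Z_1|\le\beta\}=\rho.$$
Then $2\beta^2/\pi=\rho^2+O(\beta^4)$ and $\beta^2/\kappa\le1/2$. For $\tau\in[\kappa,2\kappa]$ and $c\in[0,\beta]$, define
$$Q=Q_{\tau,c}=\tau U+cZ+\sqrt{\tau-c^2}\,N,$$
with fresh $N$. The law of $(U,Q)$ does not depend on $c$. With $a=\sqrt{1-c^2/\tau}$,
$$\tilde V=\beta U+\frac c\tau(Q-\tau U)+aZ',\qquad \frac{\partial Q}{\partial c}=\frac{Z'}a, \tag{4}$$
where $Z'$ is standard Gaussian and independent of $(U,Q)$.

*Step 1: Stabilizing the estimate of $V$.* Let $\mathcal S$ contain each time index independently with probability $\alpha$, and put $M=(Y,\mathcal S,V_{\mathcal S})$. For $\Gamma=(U,Q_{\kappa,\beta})$,
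$$I(V;\Gamma|Y)\le I(V;\Gamma)\le \frac n2\Big(\beta^2-\log\Big(1-\frac{\beta^2}\kappa\Big)\Big)\le\frac{2n\beta^2}\kappa.$$
By the chain rule and Pinsker's inequality,
$$\frac{d}{d\alpha}I(V_{\mathcal S};\Gamma|Y,\mathcal S)=\sum_jI(V_j;\Gamma|Y,\mathcal S,V_{\mathcal S\setminus\{j\}})\ge\sum_jI(V_j;\Gamma|M)\ge\tfrac12\big\|\mathbb E[V|M,\Gamma]-\mathbb E[V|M]\big\|_2^2.$$
So we can fix $\alpha\in[0,\kappa]$ such that
$$\big\|\mathbb E[V|M,\Gamma]-\mathbb E[V|M]\big\|_2\le2\beta\sqrt n/\kappa. \tag{5}$$
Both $U$ and $(U,Q_{\tau,c})$ are degraded versions of $\Gamma$, since $c/\sqrt\tau\le\beta/\sqrt\kappa$. Hence (5) also holds with either in place of $\Gamma$.

Put $w=\sqrt{2/\pi}\,\mathbb E[V|M]$ and $\eta=\mathbb E[Z'|M,U,Q]$. The function $x\mapsto\mathbb E[N|N>x]$ is 1-Lipschitz and equals $\sqrt{2/\pi}$ at zero. By (4), it follows that $\|\mathbb E[Z'|V,U,Q]-\sqrt{2/\pi}\,V\|_2=O(\beta\sqrt{n/\kappa})$. Together with (5), this gives
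$$\|\eta-w\|_2=O(\beta\sqrt n/\kappa). \tag{6}$$

*Step 2: The matrix.* Define
$$B(u)=I-\mathbb E[\operatorname{Cov}(V|M,U)\,|\,U=u],\qquad \bar B=\mathbb E[B(U)|Q^1].$$
Clearly $0\preceq B(u)\preceq I$. Fix $u$ and an ordering $\pi$. Linear prediction of the residual $V-\mathbb E[V|M,U]$ estimates $V_j$ from $M$ and its predecessors with mean-square error $1-x_j^\pi(B(u))$. Since $\psi$ is convex and increasing,
$$H(V|M,U=u)\le n\log2-\sum_j\psi(x_j^\pi(B(u))).$$
By (3), the left side is at least $n[\log2-\psi(\rho^2)-\psi(\theta^2)-\kappa\log2]$. Now $\psi(\rho^2)\le\kappa\log2$ and $\psi'\ge1/2$. So $B(u)$, and by convexity $\bar B$, belongs to $\mathcal B_n(\min\{1,\theta^2+3\kappa\})$.

*Step 3: Linearization.* Let $f(x)=\mathbb E[w|\tilde V=x]$, so that $|f|^2\le n$. Write the Hermite expansion of $z\mapsto f(\beta u+z)$ as
$$f_0(u)+\Lambda(u)z+(\text{terms of degree at least two}),\qquad \Lambda(u)=\mathbb E[wZ^{\mathsf T}|U=u].$$
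Conditioning on a standard Gaussian vector with correlation $r$ to $Z$ multiplies the part of degree $l$ by $r^l$. Put $\tilde f(x)=\mathbb Ef(x+\sqrt{1-\beta^2/\kappa}\,N)$. Then
$$\begin{aligned}\mathbb E[w|U,Q]&=f_0(U)+\Lambda(U)\tfrac c\tau(Q-\tau U)+R_1,\\ \tilde f(\beta Q^0/\kappa)&=f_0(U)+\Lambda(U)\tfrac\beta\kappa(Q^0-\kappa U)+R_2,\end{aligned} \tag{7}$$
with $\|R_1\|_2,\|R_2\|_2\le\beta^2\sqrt n/\kappa$.

We claim that
$$\|\Lambda(U)-\tfrac2\pi\bar B\|_2=O(\beta\sqrt n/\kappa). \tag{8}$$
First, given $U$, the Jacobian $\nabla\tilde f(\beta Q^1/\kappa)$ has mean $\Lambda(U)$. By the same expansion, its total variance is at most $n\max_{l\ge2}l(\beta^2/\kappa)^{l-1}=2n\beta^2/\kappa$. Hence $\|\Lambda(U)-\mathbb E[\Lambda(U)|Q^1]\|_2^2\le2n\beta^2/\kappa$.

Second, $\mathbb E[Z|V,U]=k_\beta(V-\rho U)$, where $k_\beta=\sqrt{2/\pi}\,e^{-\beta^2/2}/(1-\rho^2)$. For $\hat w=\sqrt{2/\pi}\,\mathbb E[V|M,U]$, this gives
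$$\mathbb E[\hat wZ^{\mathsf T}|U]=\sqrt{2/\pi}\,k_\beta\,(B(U)-\rho^2I).$$
By Bessel's inequality and (5), replacing $\hat w$ by $w$ changes this matrix by $O(\beta\sqrt n/\kappa)$ in $\|\cdot\|_2$. So $\|\Lambda(U)-\frac2\pi B(U)\|_2=O(\beta\sqrt n/\kappa)$. The two estimates prove (8).

Now put
$$\nu=\tfrac c\tau(Q-\tau U)-\tfrac\beta\kappa(Q^0-\kappa U)=(\beta-c)U+\tfrac c\tau Q-\tfrac\beta\kappa Q^0.$$
This is white Gaussian noise of variance at most $2\beta^2/\kappa$, independent of $(U,Q^1)$. Subtract the two lines of (7), and use (8) to replace $\Lambda(U)\nu$ by $\frac2\pi\bar B\nu$. We obtain
$$\mathbb E[w|U,Q]=\tfrac2\pi(\beta-c)\bar BU+(\text{a function of }Q,Q^0,Q^1)+R_3, \tag{9}$$
with $\|R_3\|_2=O(\beta^2\kappa^{-3/2}\sqrt n)$.

*Step 4: Replacing one relay.* Let $\Omega$ be any side information that contains $(Q^0,Q^1)$ and is independent of $(Z,Q,M)$ given $U$. Define
$$\hat U=\mathbb E[U|Q,\Omega],\qquad \delta=\mathbb E[U|M,Q,\Omega]-\hat U,$$
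$$\operatorname{mse}(\tau)=\|U-\hat U\|_2^2,\qquad \mathcal E(\tau)=\mathbb E\langle U-\hat U,\bar B(U-\hat U)\rangle.$$
The last two quantities do not depend on $c$. The function $\operatorname{mse}$ is defined for all $\tau>0$, is non-increasing, and is at most $n$.

Let $\Phi(c)=I(U;M|Q_{\tau,c},\Omega)$. By (4), $\Phi(\beta)=0$. For $\Xi\in\{\Omega,U\}$, we have
$$H(M|Q,\Xi)=H(M|\Xi)+h(Q|M,\Xi)-h(Q|\Xi),$$
and only the middle term on the right depends on $c$. Let $S_\Xi$ be the gradient, at $Q$, of the log-density of $Q$ given $(M,\Xi)$. Since $U$ and $M$ are finite-valued and $\tau>c^2$, these densities are smooth and positive with Gaussian tails. Differentiating and integrating by parts gives
$$\frac d{dc}h(Q|M,\Xi)=-\mathbb E\langle S_\Xi,Z'/a\rangle,\qquad\text{so}\qquad a\Phi'(c)=\mathbb E\langle S_U-S_\Omega,Z'\rangle.$$
From (4), $S_U=U-Q/\tau+\frac c{\tau a}\eta$. Also, $S_\Omega=\mathbb E[S_U|M,Q,\Omega]$. As $Z'$ is independent of $(U,Q,\Omega)$,
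$$a\Phi'(c)=-\mathbb E\langle\delta,\eta\rangle+\frac c{\tau a}\big\|\eta-\mathbb E[\eta|M,Q,\Omega]\big\|_2^2\ge-\mathbb E\langle\delta,\eta\rangle. \tag{10}$$

Write $\operatorname{avg}$ for the average over $\tau\in[\kappa,2\kappa]$. Given $Q$, the vector $\tilde V$ is an additional Gaussian observation of $U$ with SNR $(\beta-c)^2/a^2\le2\beta^2$. Therefore
$$\operatorname{avg}\|\delta\|_2^2\le\operatorname{avg}[\operatorname{mse}(\tau)-\operatorname{mse}(\tau+2\beta^2)]\le2n\beta^2/\kappa.$$
With (6), this gives $\operatorname{avg}|\mathbb E\langle\delta,\eta-w\rangle|=O(n\beta^2\kappa^{-3/2})$. Next, $w$ is a function of $M$, and $U-\hat U$ is orthogonal to functions of $(Q,\Omega)$. So (9) gives
$$\mathbb E\langle\delta,w\rangle=\mathbb E\langle U-\hat U,\mathbb E[w|U,Q]\rangle=\tfrac2\pi(\beta-c)\mathcal E(\tau)+O(n\beta^2\kappa^{-3/2}).$$
Integrating (10) over $c\in[0,\beta]$, and using $1/a=1+O(\beta^2/\kappa)$, we get
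$$\operatorname{avg}I(U;M|Q_{\tau,0},\Omega)\le\tfrac12\rho^2\operatorname{avg}\mathcal E(\tau)+O(n\rho^3\kappa^{-3/2}). \tag{11}$$

Let $Y^*=\rho\bar B^{1/2}U+N$ with fresh noise, and let $U^*=\mathbb E[U|Y^*,Q_{\tau,0},\Omega]$. The I-MMSE relation and the monotonicity of the estimation error give
$$I(U;Y^*|Q_{\tau,0},\Omega)\ge\tfrac12\rho^2\|\bar B^{1/2}(U-U^*)\|_2^2\ge\tfrac12\rho^2\big(\mathcal E(\tau)-\|U^*-\hat U\|_2^2\big).$$
Since $\bar B\preceq I$, we have $\|U^*-\hat U\|_2^2\le\operatorname{mse}(\tau)-\operatorname{mse}(\tau+\rho^2)$, whose average is at most $n\rho^2/\kappa$. Hence (11) yields
$$\operatorname{avg}\big[I(U;M|Q_{\tau,0},\Omega)-I(U;Y^*|Q_{\tau,0},\Omega)\big]\le O(n\rho^3\kappa^{-3/2}). \tag{12}$$

*Step 5: Replacing all relays.* The observation $Q_{\tau,0}$ does not involve any relay's noise, so the same one can be used for all relays. Apply (12) to relay $i$ with $\Omega=(Q^0,Q^1,Y_1^*,\dots,Y_{i-1}^*,M_{i+1},\dots,M_K)$, and sum over $i$. Since $\sum_i\rho_i^3\kappa^{-3/2}\le s\kappa$,
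$$\begin{aligned}I(U;Y_1,\dots,Y_K)&\le\operatorname{avg}I(U;Q^0,Q^1,Q_{\tau,0},Y_1^*,\dots,Y_K^*)+O(ns\kappa)\\&\le I(U;Y_1^*,\dots,Y_K^*|Q^1)+2n\kappa+O(ns\kappa).\end{aligned}$$
Given $Q^1$, the observations $Y_i^*$ are equivalent to $G^{1/2}U+N$ with $G=\sum_i\rho_i^2\bar B_i$. Step 2 completes the proof. ∎

## Appendix B: Preliminaries for Theorem 2

Write $\mathcal I=I(U;G^{1/2}U+N)$ and $m=m(\sigma)$. We bound $\mathcal I$ through a randomly perturbed copy $A$ of the codeword. This is a form of the Gibbs variational principle.

*1) The basic inequality.* Let $G=F^{\mathsf T}F$ with $F$ square, and put $Y=FU+N$ and $\xi=F^{\mathsf T}N$. Then $\mathcal I=I(U;Y)$. Choose numbers $g_j>0$, and put $m_j=m(g_j)$ and $\mu_j=m_j/(1-m_j)$. Let $\zeta$ be a linear function of $(N,N')$ with standard normal entries, where $N'$ is fresh. Given $(U,N,N')$, let the $A_j$ be independent signs with means $\tanh(g_jU_j+\sqrt{g_j}\zeta_j)$. Then
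$$\mathbb E[A_j|U]=(1-m_j)U_j,\quad \mathbb E(U_j-A_j)^2=2m_j,\quad \mathbb E[\zeta_jA_j]=\sqrt{g_j}\,m_j,$$
and $H(A|U,N,N')=\sum_j(\log2-J(g_j))$. We have
$$h(Y)=I(A;Y)+h(Y|A)\le I(A;U,N)+\tfrac n2\log2\pi+\tfrac12\mathbb E|Y-FA|^2.$$
Expanding the square, and using $I(A;N'|U,N)\ge I(A;N'|U)$, gives
$$\mathcal I\le\sum_j\Big[J(g_j)+m_j\big(G_{jj}-\sqrt{g_j}\,\mathbb E\xi_j\zeta_j\big)\Big]-I(A;N'|U)+\mathcal X, \tag{13}$$
where
$$\mathcal X=\tfrac12\sum_{j\ne k}G_{jk}\,\mathbb E[(U_j-A_j)(U_k-A_k)]-\big(n\log2-H(A)\big).$$
With $\omega_{jk}=\mathbb E\operatorname{Cov}(A_j,A_k|U)$, we have for $j\neq k$
$$\mathbb E[(U_j-A_j)(U_k-A_k)]=m_jm_k\mathbb E[U_jU_k]+\omega_{jk}=\mu_j\mu_k\mathbb E[A_jA_k]+(1-\mu_j\mu_k)\omega_{jk}. \tag{14}$$
For any vector-valued function $v$ of $(A,U)$, the Donsker–Varadhan inequality gives
$$I(A;N'|U)\ge\mathbb E\langle N',v\rangle-\tfrac12\mathbb E|v|^2. \tag{15}$$

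*2) A white choice of $\zeta$.* Let $D=\operatorname{diag}(g_j)$, $\tilde G=D^{-1/2}GD^{-1/2}$, and $F=\tilde G^{1/2}D^{1/2}$. For a function $T:[0,\infty)\to[0,1]$, put $S=(I-T(\tilde G)^2)^{1/2}$ and $\zeta=T(\tilde G)N+SN'$. Then $\zeta$ is white, so $\omega_{jk}=0$ for $j\ne k$.

Let $0\le\gamma\le\min_j1/(2-m_j)$, and take $v=\gamma SD^{1/2}(A-\mathbb E[A|U])$. The right side of (15) is
$$\sum_jg_jm_j(S^2)_{jj}\big(\gamma-\tfrac12\gamma^2(2-m_j)\big)\ge\tfrac\gamma2\sum_jg_jm_j(S^2)_{jj}.$$
Thus (13) becomes
$$\mathcal I\le\sum_j\big[J(g_j)+g_jm_j\,f(\tilde G)_{jj}\big]+\mathcal X,\qquad f(y)=y-\sqrt y\,T(y)-\tfrac\gamma2\big(1-T(y)^2\big). \tag{16}$$

*3) Two lemmas.* The first charges the correlations of $A$ to its entropy. The second makes the matrix constraint explicit.

**Lemma 3.** *Let $\Theta$ be symmetric with $\frac\pi2\lambda_{\max}(\Theta)\le z$, where $0\le z<1$. For every random $A\in\{\pm1\}^n$,*
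$$\tfrac12\mathbb E[A^{\mathsf T}\Theta A-\operatorname{tr}\Theta]-\big(n\log2-H(A)\big)\le\frac{\pi^2|\Theta|^2}{16(1-z)}.$$

*Proof:* Let $A_0=\operatorname{sign}Z$, which is uniform. The conditional mean of $\frac\pi2(Z^{\mathsf T}\Theta Z-\operatorname{tr}\Theta)$ given $A_0$ is $A_0^{\mathsf T}\Theta A_0-\operatorname{tr}\Theta$. By the Donsker–Varadhan and Jensen inequalities, the left side is at most
$$\log\mathbb E\,e^{\frac\pi4(Z^{\mathsf T}\Theta Z-\operatorname{tr}\Theta)}=-\tfrac12\sum_x\big(x+\log(1-x)\big),$$
where $x$ runs over the eigenvalues of $\frac\pi2\Theta$. Each eigenvalue contributes at most $x^2/(4(1-z))$. ∎

**Lemma 4.** *Let $B\in\mathcal B'_n(t)$, $b_j=B_{jj}$, and $q_j=\sum_{k\ne j}B_{jk}^2$. Then, with $0/0=0$,*
$$\sum_j\Big[b_j+\tfrac38(1+b_j)q_j+\tfrac34\,q_j^2/b_j\Big]\le nt.$$

*Proof:* Let $u$ be the $j$th column of $B$ with its $j$th entry set to zero, and let $u'$ be its restriction to the predecessors of $j$. Taking $v=\frac32u'$ in (2) gives
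$$x_j^\pi\ge b_j+3|u'|^2-\tfrac94u'^{\mathsf T}(I-B)u'.$$
Under a uniformly random ordering, one given index precedes $j$ with probability $1/2$, and two do so with probability $1/3$. Hence
$$\mathbb E x_j^\pi\ge b_j+\tfrac32q_j-\tfrac34u^{\mathsf T}(I-B)u-\tfrac38\sum_{k\ne j}B_{jk}^2(1-b_k).$$
By Cauchy–Schwarz, $q_j^2=(e_j^{\mathsf T}Bu)^2\le b_j\,u^{\mathsf T}Bu$. Sum over $j$, and note that $\sum_j\sum_{k\ne j}B_{jk}^2(1-b_k)=\sum_kq_k(1-b_k)$. ∎

In Appendices C and D, $\Theta$ has zero diagonal and entries $\Theta_{jk}=\mu_j\mu_kG_{jk}$ for $j\neq k$. Since $0\preceq G\preceq sI$, we have $\lambda_{\max}(\Theta)\le s\max_j\mu_j^2$.

## Appendix C: Proof of Theorem 2 Under (A)

Here $\sigma\ge5$ and $\sigma\le s\le1.25\sigma$. Let $\ell_j=(b_j^2+q_j)^{1/2}$ be the norm of row $j$ of $B$. Put $y_j=s\ell_j$ and $g_j=\max\{y_j,0.7\sigma\}$.

In (16), take $\gamma=1/2$ and $T(y)=\min\{1,2\sqrt y\}$. Then $f(y)\le(y^2-1)/4$. Indeed, $f(y)=-1/4$ for $y\le1/4$, while for $x=\sqrt y\ge1/2$,
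$$y^2-1-4f(y)=(x-1)^2(x^2+2x-1)\ge0.$$
Since $(m_j-m_k)(1/g_j-1/g_k)\ge0$, we also have $\sum_{j,k}m_jG_{jk}^2/g_k\le\sum_jm_jy_j^2/g_j$. Therefore
$$\mathcal I\le\sum_j\Psi_j+\mathcal X,\qquad \Psi_j=J(g_j)+\frac{m_j}{4g_j}(y_j^2-g_j^2). \tag{17}$$

*The term $\mathcal X$.* Put $m_0=m(0.7\sigma)$ and $\mu_0=m_0/(1-m_0)$. We have $m(3.5)<0.1$, because $\operatorname{sech}x\le(1+x^2/2)^{-1}$ and $\mathbb E(1+1.75N^2)^{-1}<0.57$. By (1),
$$m_0\le0.1\,e^{-0.35(\sigma-5)},\qquad m_0/m\le e^{0.15\sigma}/\sqrt{0.7}.$$
These give $\frac\pi2\mu_0^2s\le0.122$ and $\mu_0^4s/m\le0.025$, the worst case being $\sigma=5$. By (14) and Lemma 3,
$$\mathcal X\le0.71\,\mu_0^4s^2\sum_jq_j\le\frac{ms}{48}\sum_jq_j. \tag{18}$$

*Reduction to one coordinate.* Put
$$\chi_j=b_j+\big(\tfrac13+\tfrac38b_j\big)q_j+\tfrac34q_j^2/b_j.$$
Lemma 4 states that $\sum_j(\chi_j+q_j/24)\le nt$. By (17) and (18), it suffices to prove, for each $j$,
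$$\frac2m\big(J(\sigma)-\Psi_j\big)\ge\sigma-s\chi_j. \tag{19}$$
We drop the index $j$.

*Two lower bounds on $\chi$.* Since $B^2\preceq B$, we have $\chi\ge b\ge\ell^2$. We also claim that
$$\chi\ge\ell-\tfrac32\big(\tfrac45-\ell\big)_+^2\qquad\text{for }\ell\ge\tfrac25. \tag{20}$$
Put $d=\ell-b\ge0$. Then $q=d(2\ell-d)$ and $q^2/b=d^2(\ell+b)^2/b\ge4\ell d^2$, so
$$\chi-\ell\ge\big(\tfrac34\ell^2+\tfrac23\ell-1\big)d+\big(\tfrac{15}8\ell-\tfrac13\big)d^2.$$
Both coefficients are positive for $\ell\ge4/5$. For $\ell=\frac45-a$ with $0\le a\le\frac25$, the right side is at least
$$-a\big(\tfrac{28}{15}-\tfrac34a\big)d+\big(\tfrac76-\tfrac{15}8a\big)d^2.$$
This is at least $-\frac32a^2$ provided that $(\frac{28}{15}-\frac34a)^2\le6(\frac76-\frac{15}8a)$. That inequality holds at $a=0$ and $a=2/5$, and so in between by convexity. This proves (20).

Put $\lambda=y/\sigma$. The quantity $s(\frac45-y/s)_+^2$ increases with $s$, and $s\le1.25\sigma$. The two bounds on $\chi$ thus give
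$$1-\frac{s\chi}\sigma\le\begin{cases}1-0.8\lambda^2,&\lambda\le0.5,\\ 1-\lambda+1.2(1-\lambda)_+^2,&\lambda\ge0.5.\end{cases} \tag{21}$$

*The case $\lambda\ge0.7$.* Here $\Psi=J(y)$. By (1) and the concavity of $J$, the left side of (19), divided by $\sigma$, is at least $1-\lambda+\frac\sigma4(1-\lambda)_+^2$. This suffices because $\sigma/4\ge1.2$.

*The case $\lambda<0.7$.* By (1), the left side of (19), divided by $\sigma$, is at least
$$\frac{2(e^{0.15\sigma}-1)}\sigma+\frac{e^{0.15\sigma}}{1.4}(0.49-\lambda^2)\ge0.44+1.5(0.49-\lambda^2)=1.175-1.5\lambda^2.$$
This is at least $1-0.8\lambda^2$ for $\lambda\le0.5$. It is at least the second expression in (21) at $\lambda=0.5$ and $\lambda=0.7$, and so in between, because the difference is concave. This proves (19). ∎

## Appendix D: Proof of Theorem 2 Under (B)

Condition (B) implies $\sigma\ge245$, $s\le\sigma^2$, and $e^{-\sigma t/51}\le t/60$. Put
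$$z_j=\frac3{8s}\sum_{k\ne j}G_{jk}^2,\qquad g_j=\max\{G_{jj}+z_j,\ \sigma-2\}.$$
By Lemma 4, $\sum_j(G_{jj}+z_j)\le n\sigma$. Also, $m_j\le m(\sigma-2)\le e^{-\sigma/3}$.

In (13), take $F=G^{1/2}$ and $\zeta_j=(\xi_j+\sqrt{g_j-G_{jj}}\,N_j')/\sqrt{g_j}$. In (15), take $v_j=\frac12\sqrt{g_j-G_{jj}}\,(A_j-U_j)$. This gives
$$\mathcal I\le\sum_j\Big[J(g_j)-\tfrac14m_j(g_j-G_{jj})\Big]+\mathcal X.$$
Each bracket is at most $J(\sigma)+\frac m2(G_{jj}+z_j-\sigma)-\frac14m_jz_j$. When $g_j=G_{jj}+z_j$, this is the concavity of $J$. Otherwise we also use $m_j=m(\sigma-2)\ge2m$. Summing,
$$\mathcal I\le nJ(\sigma)-\frac{3W}{32s}+\mathcal X,\qquad W=\sum_{j\ne k}G_{jk}^2\sqrt{m_jm_k}. \tag{22}$$

The correlation of $\zeta_j$ and $\zeta_k$ is $r_{jk}=G_{jk}/\sqrt{g_jg_k}$. We claim that $|r_{jk}|\le r_0:=1/(1+t/8)$. This is clear if $|r_{jk}|\le1/2$. Otherwise $|G_{jk}|\ge\sigma/3$, and
$$\sqrt{g_jg_k}\ge\sqrt{G_{jj}G_{kk}}+\sqrt{z_jz_k}\ge|G_{jk}|+\frac{3G_{jk}^2}{8s}\ge|G_{jk}|\Big(1+\frac t8\Big).$$

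Nelson's hypercontractive inequality [16] states that a function $\phi$ with orthonormal Hermite coefficients $\hat\phi_l$ satisfies
$$\sum_lr_0^l\hat\phi_l^2\le\big(\mathbb E|\phi(N)|^{1+r_0}\big)^{2/(1+r_0)}.$$
The function $\phi_j(x)=1-\tanh(g_j+\sqrt{g_j}x)$ takes values in $[0,2]$ and has mean $m_j$. For it, the right side is at most $2m_j^{2/(1+r_0)}$. Expanding the covariance in Hermite polynomials and applying Cauchy–Schwarz,
$$|\omega_{jk}|\le\sum_{l\ge1}|r_{jk}|^l|\hat\phi_{j,l}\hat\phi_{k,l}|\le\frac{2|r_{jk}|}{r_0}(m_jm_k)^{1/(1+r_0)}\le\tfrac94|r_{jk}|\sqrt{m_jm_k}\,e^{-\sigma t/51}.$$
The last step uses $r_0\ge8/9$ and $1/(1+r_0)\ge\frac12+\frac t{34}$. Hence
$$\tfrac12\sum_{j\ne k}|G_{jk}\omega_{jk}|\le\frac{2W}\sigma e^{-\sigma t/51}\le\frac W{30s}.$$

Finally, $\mu_j\le2m_j$. So Lemma 3 applies with $z=1/2$, and its right side is at most $20e^{-\sigma}W\le W/(30s)$. By (14), $\mathcal X\le W/(15s)$. Since $1/15<3/32$, (22) completes the proof. ∎

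## Appendix E: Proof of Theorem 2 Under (C)

Fix $\sigma_1\in(0,5]$. We find $t_1\in[4/5,1)$ such that the theorem holds for all $\sigma\ge\sigma_1$ and $t\ge t_1$. A value that works for $\sigma_1$ also works for any larger one, so $t_1$ can be chosen non-increasing. By Appendix C, we may assume $\sigma\le5$. The case $t=1$ is immediate from $G\preceq\sigma I$, so let $t<1$. By scaling $B$ and continuity, we may assume $B\prec I$.

*A spectral constraint.* For the natural ordering, the numbers $1-x_j^\pi$ are the squared eigenvalues of the triangular Cholesky factor of $I-B$. The eigenvalues of $I-B$ are its squared singular values. By Weyl's inequalities [17], the logarithms of the former are majorized by the logarithms of the latter.

The power series of $\psi$ shows that $(1-y)\psi'(y)$ is decreasing. So $x\mapsto-\psi(1-e^x)$ is convex on $(-\infty,0]$, and
$$\operatorname{tr}\psi(B)\le\sum_j\psi(x_j^\pi)\le n\psi(t).$$
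With $y$ running over the eigenvalues of $G/\sigma=B/t$, this reads
$$\sum_yP(y)\le0,\qquad P(y)=\frac{\psi(ty)-\psi(t)}{2t\psi'(t)}. \tag{23}$$

*A spectral bound.* Let $\epsilon\in(0,1)$. In (16), take $g_j=\sigma$ and $\gamma=1/(2-m)$. Take $T(y)=\sqrt y$ for $y<1-\epsilon$, and $T(y)=1$ otherwise. Then $f(y)=-\frac\gamma2(1-y)$ in the first range. In the second range, $f(y)=y-\sqrt y\le\frac12(y-1)+\frac12(y-1)^2$.

Split $G-\sigma I=\Delta_1+\Delta_2$ according to these two ranges of eigenvalues. By (14),
$$\mathcal X=\tfrac12m^2\operatorname{tr}\big[(\Delta_1+\Delta_2)(\mathbb EUU^{\mathsf T}-I)\big]-\big(n\log2-H(A)\big).$$
Since $\Delta_1\preceq0$, it contributes at most $-\frac12m^2\operatorname{tr}\Delta_1$. For the remainder, apply Lemma 3 to $\Theta=\mu^2\Delta_2$, where $\mu=m/(1-m)$. Its largest eigenvalue is at most $\mu^2\sigma(1/t-1)$, so $z=1/2$ is allowed for $t$ near one. We obtain $\mathcal I\le nJ(\sigma)+\sigma m\sum_y\Upsilon(y)$, where
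$$\Upsilon(y)=\begin{cases}-c_1(1-y),&y<1-\epsilon,\\ \frac12(y-1)+c_2(y-1)^2,&y\ge1-\epsilon.\end{cases}$$
Here $c_1$ is the minimum of $\frac{\gamma-m}2=\frac{(1-m)^2}{2(2-m)}$, and $c_2$ is the maximum of $\frac12+\frac{\pi^2\mu^4\sigma}{8m}$, both over $\sigma\in[\sigma_1,5]$. They are positive and finite, and depend only on $\sigma_1$.

*Comparison.* Choose $\epsilon=1/(4c_2)$. Since $\psi$ is bounded and $\psi'(t)\to\infty$ as $t\to1$, all $t$ sufficiently near one satisfy
$$P(1-\epsilon)\ge-\epsilon\min\{c_1,1/4\}.$$
The function $P$ is convex with $P(1)=0$. Hence $P(y)\ge-c_1(1-y)$ for $y<1-\epsilon$.

Also, $P'(1)=1/2$ and $P'''\ge0$. So $[P(y)-\frac12(y-1)]/(y-1)^2$ is non-decreasing, and at $y=1-\epsilon$ it is at least $1/(4\epsilon)=c_2$. Thus $\Upsilon\le P$ in both ranges, and (23) gives $\mathcal I\le nJ(\sigma)$. ∎

## References

[1] L. Ong, S. J. Johnson, and C. M. Kellett, "On the capacity of the binary-symmetric parallel-relay network," arXiv:1207.3574, 2012.

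[2] B. Schein and R. Gallager, "The Gaussian parallel relay network," in *Proc. IEEE Int. Symp. Inf. Theory*, 2000.

[3] M. Gastpar and M. Vetterli, "On the capacity of large Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] U. Niesen and S. Diggavi, "The approximate capacity of the Gaussian $N$-relay diamond network," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] A. Sanderovich, S. Shamai, Y. Steinberg, and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[6] I. Estella Aguerri, A. Zaidi, G. Caire, and S. Shamai, "On the capacity of cloud radio access networks with oblivious relaying," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[7] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[8] J. Liu and A. Özgür, "Capacity upper bounds for the relay channel via reverse hypercontractivity," arXiv:1811.11303, 2018.

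[9] A. El Gamal, A. Gohari, and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[10] X. Wu, A. Özgür, M. Peleg, and S. Shamai, "New upper bounds on the capacity of primitive diamond relay channels," in *Proc. IEEE Inf. Theory Workshop*, 2019.

[11] D. Gündüz, Y. Liu, and Y. Liu, "An improved upper bound on the capacity of the primitive diamond relay channel," arXiv:2610.12034, 2026.

[12] W. Kang and S. Ulukus, "Capacity of a class of diamond channels," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[14] S. B. Korada and A. Montanari, "Applications of the Lindeberg principle in communications and statistical learning," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

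[15] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[16] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[17] H. Weyl, "Inequalities between the two kinds of eigenvalues of a linear transformation," *Proc. Natl. Acad. Sci. USA*, vol. 35, 1949.
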